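# Two-stage robust mixed-integer optimization with continuous linking variables: NP-completeness and algebraic degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage robust mixed-integer linear problems with bounded feasible regions and a polytope of uncertain recourse costs. Arslan and Detienne proved that these problems are NP-complete when only binary first-stage variables appear in the linking constraints. We extend their theorem to continuous linking variables, for which the optimal value may be irrational. Let $k$ be the rank of the continuous first-stage columns in the linking constraints, let $r$ be the rank of the uncertainty in the costs of the continuous recourse variables, and let $a=\min\{k,r\}$. We prove that the largest possible algebraic degree of the optimal value is exactly
$$D(k,r)=\sum_{j=0}^{a}\binom aj\binom rj\binom r{a-j}.$$
We also prove that YES instances of length $L$ have rational certificates of length $D(k,r)L^{O(1)}$. Hence the problem is NP-complete whenever $D(k,r)$ is polynomially bounded in $L$. This covers fixed $k$ with arbitrary $r$, and $r=O(\log L)$ with arbitrary $k$. The earlier theorem lies in the case $k=0$.

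## 1 Introduction and literature review

In two-stage robust optimization, some decisions are fixed before an adversary selects the uncertain data, and the others are taken afterwards [2]. With integer recourse, such problems can be hard for the third level of the polynomial hierarchy [8]. An important exception occurs when the uncertainty set is a polytope and affects only the objective. If the first-stage variables that constrain the recourse are binary, the problem then belongs to NP [1]. However, these variables are often capacities or stock levels, which are continuous. Even one such variable changes the nature of the solutions.

**Example 1.1.** Consider
$$\min_{1\le x\le 2}\ x+\max_{\xi\in[0,1]}\ \min_{w\in\{0,1\}}\ 2\big(w+\xi(1-xw)\big).$$
Since $w$ is binary, the product $xw$ can be replaced by a continuous recourse variable subject to linear constraints. The two recourse costs are $2\xi$ and $2-2(x-1)\xi$. The adversary equalizes them at $\xi=1/x$, so the total cost is $x+2/x$. The optimal value is $2\sqrt2$, attained only at $x=\sqrt2$. No rational solution is optimal.

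Existing membership proofs for objective uncertainty rely on convexifying the recourse. A linear number of recourse policies suffices for optimality [4, 9, 13]. Goerigk, Lendl and Wulf [8, Corollary 4] use these policies, together with the first-stage solution, as an NP certificate. This argument needs solutions of polynomial encoding length, which combinatorial problems provide and Example 1.1 does not. Arslan and Detienne [1, Theorem 1] allow mixed-integer variables in both stages. They obtain a linear formulation by copying the binary linking variables into the recourse, and they remark that their result requires this restriction.

Detienne, Lefebvre, Malaguti and Monaci [6] extend the algorithmic approach to continuous linking variables. Their method converges asymptotically in general, and finitely for integer first stages. The recent classification by Poss, Kurtz, Goerigk and Henke [17] concerns two-stage models with a deterministic recourse matrix, and does not treat uncertain recourse costs as a separate class.

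A second line of work concerns the minmax value of three-player games. Hansen, Hansen, Miltersen and Sørensen [11] exhibit irrational values and reduce the size of such games with a theorem of Shapley and Snow [20]. We use their reduction. Hansen [10] shows that the associated decision problem is complete for $\exists\mathbb R$, the class of the existential theory of the reals.

The numbers $D(k,r)$ are known in game theory as maximal numbers of regular totally mixed Nash equilibria [14]; see also [22]. The related degree of a hyperdeterminant in one entry is computed in [23]. Algebraic degrees are studied in [15] for generic polynomial optimization and in [16] for Nash equilibria. The technique of perturbing a resultant is due to Canny [5], and it is applied to minima of polynomials in [12].

We consider the problem
$$v=\min_{x\in\mathcal X}\ c^\top x+\max_{\xi\in\Xi}\ \min_{y\in\mathcal Y(x)}\ (f+Q\xi)^\top y, \tag{1}$$
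where
$$\mathcal X=\{x=(x_I,x_C):\ x_I\text{ integer},\ Gx\le g\},$$
$$\mathcal Y(x)=\{y=(y_I,y_C)\in\mathbb R^M:\ y_I\text{ integer},\ Ey\le e,\ Hy\le d-Tx\},$$
and $\Xi=\{\xi: A\xi\le b\}$ is nonempty. Throughout, the data are integer, and the polyhedra $\{x:Gx\le g\}$, $\{y:Ey\le e\}$ and $\Xi$ are bounded. An empty minimum equals $+\infty$, and $L\ge2$ denotes the encoding length of the instance.

Let $T_C$ consist of the columns of $T$ that multiply $x_C$. Let $Q_I$ and $Q_C$ consist of the rows of $Q$ that correspond to $y_I$ and $y_C$. We set
$$k=\operatorname{rank}T_C,\qquad r=\operatorname{rank}Q_C,\qquad a=\min\{k,r\},$$
$$D(k,r)=\sum_{j=0}^{a}\binom aj\binom rj\binom r{a-j}.$$
For instance, $D(0,r)=D(k,0)=1$, and $D(1,r)=2r$ for $r\ge1$. For $k\ge r$ the values are $1,2,10,56,346,\dots$ as $r=0,1,2,\dots$

**Remark 1.1.** The number of integer variables is unrestricted, and so is the uncertainty in their costs. Thus $r$ may be much smaller than the dimension of $\Xi$. The instances of [1, Theorem 1] have $k=0$.

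Our main result, Theorem 1, gives certificates of length $D(k,r)L^{O(1)}$. It implies NP-completeness whenever $D(k,r)\le L^{O(1)}$. Theorem 2 shows that $D(k,r)$ is exactly the worst-case algebraic degree of $v$. To our knowledge, both statements are new for $k,r\ge1$.

Section 2 reduces (1) to a small game and bounds the degree and height of its value. Section 3 derives the complexity results, Section 4 constructs instances of large degree, and Section 5 concludes.

## 2 Methodological development

In this section we assume $v<+\infty$ and write $D=D(k,r)$. We denote by $\Delta_n$ the standard simplex with coordinates indexed by $0,\dots,n$.

A rational vector or inequality is *short* if its encoding length is bounded by a fixed polynomial in $L$. In dimension polynomial in $L$, a polytope described by short inequalities has short vertices, however many inequalities there are [18, Theorem 10.2]. By boundedness, the integer parts of feasible solutions are short.

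Let $\varphi(x,y)=c^\top x+\max_{\xi\in\Xi}(f+Q\xi)^\top y$. As in [1, Proposition 2.1], the minimax theorem gives
$$v=\min\{\varphi(x,y):\ x\in\mathcal X,\ y\in\operatorname{conv}\mathcal Y(x)\}. \tag{2}$$
The minimum is attained. Indeed, by Carathéodory's theorem it may be taken over the compact set of tuples formed by $x$, by $M+1$ points of $\mathcal Y(x)$, and by their weights.

### 2.1 A simplex of first-stage solutions

We first confine all irrational numbers to two vectors of weights.

**Proposition 2.1.** *There are short points $x^i\in\mathcal X$ and $y^{ij}\in\mathcal Y(x^i)$, for $0\le i\le k$ and $0\le j\le M$, whose integer parts do not depend on $i$, with the following property. Put*
$$x(\mu)=\sum_i\mu_ix^i,\qquad y^j(\mu)=\sum_i\mu_iy^{ij},\qquad y(\mu,\lambda)=\sum_j\lambda_jy^j(\mu).$$
*Then $x(\mu)\in\mathcal X$ and $y^j(\mu)\in\mathcal Y(x(\mu))$ for all $\mu\in\Delta_k$, and*
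$$v=\min_{\mu\in\Delta_k,\ \lambda\in\Delta_M}\varphi(x(\mu),y(\mu,\lambda)). \tag{3}$$

*Proof.* Let $(x^*,y^*)$ be optimal for (2). The set $\mathcal Y(x^*)$ is a finite union of polytopes, one for each integer part. Hence $y^*$ is a convex combination of $M+1$ vertices $\bar y^0,\dots,\bar y^M$ of these polytopes.

For each $j$, choose a basis of tight constraints that determines $\bar y^j_C$. Solve these constraints as equations in $y_C$, keeping $x_I=x^*_I$ and $y_I=\bar y^j_I$. This defines an affine map $x\mapsto Y^j(x)$ with short coefficients and constant integer part. The map depends only on $T_Cx_C$, and $Y^j(x^*)=\bar y^j$. The polytope
$$P=\{x:\ x_I=x_I^*,\ Gx\le g,\ EY^j(x)\le e,\ HY^j(x)\le d-Tx\ \text{ for all }j\}$$
contains $x^*$ and has short vertices.

Now minimize $c^\top x$ over convex combinations $x$ of these vertices, subject to $T_Cx_C=T_Cx_C^*$. As a linear program in the weights, this problem has equality constraints of rank at most $k+1$. A basic optimal solution therefore uses at most $k+1$ vertices $x^0,\dots,x^k$, which we repeat if necessary. The resulting point $x$ satisfies $c^\top x\le c^\top x^*$ and $Y^j(x)=\bar y^j$ for all $j$.

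Set $y^{ij}=Y^j(x^i)$. The feasibility assertions follow from the convexity of $P$. By (2), they give "$\le$" in (3). The point just constructed gives "$\ge$". □

### 2.2 A small three-player game

We identify a real tensor $\Gamma$ of format $(a+1)\times(r+1)\times(r+1)$ with the trilinear form $\Gamma(\mu,\lambda,\zeta)=\sum_{i,j,l}\Gamma_{ijl}\mu_i\lambda_j\zeta_l$. Its minmax value is
$$\operatorname{val}(\Gamma)=\min_{\mu\in\Delta_a,\ \lambda\in\Delta_r}\ \max_{\zeta\in\Delta_r}\Gamma(\mu,\lambda,\zeta).$$
A pair $(\mu,\lambda)$ attaining this value is a *minimizer*. The function $\operatorname{val}$ is continuous in $\Gamma$.

**Proposition 2.2.** *There are a short tensor $\Gamma$ of this format and rational points $\hat x^0,\dots,\hat x^a$ such that $\operatorname{val}(\Gamma)=v$, and $\sum_i\mu_i\hat x^i$ is optimal for (1) for every minimizer $(\mu,\lambda)$.*

*Proof.* Write $Q_C=UR$, where $R$ consists of $r$ independent rows of $Q_C$. The matrix $U$ is short. With the notation of Proposition 2.1, define
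$$h(\mu,\lambda)=c^\top x(\mu)+f^\top y(\mu,\lambda),\qquad \omega(\mu,\lambda)=U^\top y_C(\mu,\lambda)\in\mathbb R^r.$$
The vector $p(\lambda)=Q_I^\top y_I(\mu,\lambda)$ does not depend on $\mu$. Put
$$\sigma(\lambda,w)=\max_{\xi\in\Xi}\ \xi^\top\big(p(\lambda)+R^\top w\big).$$
The objective in (3) is then $h(\mu,\lambda)+\sigma(\lambda,\omega(\mu,\lambda))$.

Choose a short integer $\rho$ that bounds $\|\omega(\mu,\lambda)\|_\infty$ and $|\sigma(\lambda,\omega(\mu,\lambda))|$ on $\Delta_k\times\Delta_M$. Let
$$\Lambda=\{(\lambda,w,\theta)\in\Delta_M\times[-\rho,\rho]^{r}\times[-\rho,\rho]:\ \theta\ge\sigma(\lambda,w)\}.$$
The last condition amounts to one short inequality for each vertex of $\Xi$. Thus $\Lambda$ is a polytope with short vertices. Let $Z\subset\mathbb R^r$ be a simplex with $r+1$ short vertices that contains $R\Xi$.

On $\Delta_k\times\Lambda\times Z$, define
$$\Psi(\mu,(\lambda,w,\theta),u)=h(\mu,\lambda)+\theta+u^\top(\omega(\mu,\lambda)-w).$$
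This function is affine in each of its three arguments. Since $R\Xi\subseteq Z$,
$$\max_{u\in Z}\Psi\ \ge\ h(\mu,\lambda)+\sigma(\lambda,w)+\max_{\xi\in\Xi}(R\xi)^\top(\omega(\mu,\lambda)-w)\ \ge\ \varphi(x(\mu),y(\mu,\lambda)).$$
Equality holds for $w=\omega(\mu,\lambda)$ and $\theta=\sigma(\lambda,w)$. Hence the minimum of $\max_u\Psi$ is $v$, and $x(\mu)$ is optimal at every minimum.

We finish with the support reduction of [11]. In a matrix game whose maximizer has $r+1$ pure strategies, the minimizer has an optimal strategy supported on at most $r+1$ pure strategies [20]. Fix an optimal $\mu$ and apply this fact to the vertices of $\Lambda$. Then fix the resulting point of $\Lambda$ and apply it to the vertices of $\Delta_k$. We obtain a minimum that uses at most $r+1$ vertices of $\Lambda$ and at most $a+1$ vertices of $\Delta_k$.

Let $\Gamma$ list the values of $\Psi$ on these vertices and on those of $Z$, with repetitions if necessary. Let the $\hat x^i$ be the corresponding points $x^i$. □

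We do not need to compute $\Gamma$. Only its existence and its size will matter.

### 2.3 Counting critical points

A polynomial $F$ in $z=(z^1,z^2,z^3)\in\mathbb C^\alpha\times\mathbb C^\beta\times\mathbb C^\gamma$ has *type* $(\alpha,\beta,\gamma)$ if it is affine in each block. Put $m=\alpha+\beta+\gamma$.

We homogenize the $m$ partial derivatives of $F$ on $\mathbb P^\alpha\times\mathbb P^\beta\times\mathbb P^\gamma$. Their multidegrees are $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$, according to the block. Their multihomogeneous Bézout number is the coefficient
$$B(\alpha,\beta,\gamma)=[s_1^\alpha s_2^\beta s_3^\gamma]\ (s_2+s_3)^\alpha(s_1+s_3)^\beta(s_1+s_2)^\gamma .$$
We include a proof of the next count because we need its assertion about infinity.

**Proposition 2.3.** *For $F$ outside a proper algebraic subset of the polynomials of type $(\alpha,\beta,\gamma)$, the partial derivatives have no common zero at infinity, and $F$ has exactly $B(\alpha,\beta,\gamma)$ critical points.*

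*Proof.* Homogenize $F$ to a linear form on $V_1\otimes V_2\otimes V_3$, and let $H_i\subset V_i$ be the hyperplane at infinity. The derivatives vanish at $(z^1,z^2,z^3)$ exactly when $F$ annihilates
$$H_1\otimes z^2\otimes z^3+z^1\otimes H_2\otimes z^3+z^1\otimes z^2\otimes H_3. \tag{4}$$

Suppose that $z^i\in H_i$ for exactly $\ell\ge1$ indices $i$. Choose a basis of each $V_i$ that contains both $z^i$ and a basis of $H_i$. Each summand in (4) is then spanned by basis tensors. Only $z^1\otimes z^2\otimes z^3$ can occur in more than one summand, and it occurs in $\ell$ of them. So (4) has dimension $m-\ell+1$. Such points form a set of dimension at most $m-\ell$. The polynomials having a zero of this kind therefore lie in a proper algebraic subset.

By Sard's theorem applied to $\nabla F$, adding almost any linear function to $F$ makes all its critical points nondegenerate. The polynomials with a degenerate critical point thus form a constructible set with empty interior, which lies in a proper algebraic subset. Outside these subsets, all common zeros are affine and simple. The multihomogeneous Bézout theorem gives their number. □

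**Proposition 2.4.** *If $\alpha\le a$ and $\beta,\gamma\le r$, then $B(\alpha,\beta,\gamma)\le B(a,r,r)=D$. In particular, $D(k,r)$ is nondecreasing in both arguments. For $a\ge1$,*
$$(2r/a)^a\ \le\ D\ \le\ \min\{8^r,\ (12r/a)^a\}. \tag{5}$$

*Proof.* Expanding according to the power of $s_1$ taken from the last factor gives
$$B(\alpha,\beta,\gamma)=\sum_{j=0}^{\alpha}\binom\alpha{j+\beta-\gamma}\binom\gamma j\binom\beta{\alpha-j}\le\sum_{j=0}^{\alpha}\binom\alpha{j+\beta-\gamma}\binom rj\binom r{\alpha-j}.$$
In particular $B(a,r,r)=D$.

The sequences $\binom\alpha j$ and $\binom rj\binom r{\alpha-j}$ are positive, log-concave and symmetric about $\alpha/2$. They are therefore similarly ordered. The sequence $\binom{\alpha}{j+\beta-\gamma}$ is bounded termwise by a cyclic permutation of $\binom\alpha j$. The rearrangement inequality now gives $B(\alpha,\beta,\gamma)\le B(\alpha,r,r)$.

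For $\alpha<r$, Pascal's rule gives
$$B(\alpha+1,r,r)=\sum_{j=0}^\alpha\binom\alpha j\left[\binom rj\binom r{\alpha-j+1}+\binom r{j+1}\binom r{\alpha-j}\right].$$
Since $\min\{j,\alpha-j\}\le(r-1)/2$, one of the two terms in the bracket is at least $\binom rj\binom r{\alpha-j}$. Hence $B(\alpha,r,r)\le B(\alpha+1,r,r)$, which proves the first assertion.

Finally, Vandermonde's identity gives $\binom{2r}a\le D\le2^a\binom{2r}a$, and (5) follows. □

A face $\Phi$ of $\Delta_a\times\Delta_r\times\Delta_r$ is a product of three faces, of dimensions $\alpha,\beta,\gamma$. Eliminating one barycentric coordinate in each factor turns the restriction of $\Gamma$ into a polynomial $\Gamma_\Phi$ of type $(\alpha,\beta,\gamma)$. The linear map $\Gamma\mapsto\Gamma_\Phi$ is surjective. Each coefficient of $\Gamma_\Phi$ is a signed sum of at most eight entries of $\Gamma$.

We call $\Phi$ *admissible* if $B(\alpha,\beta,\gamma)>0$. A point $z=(\mu,\lambda,\zeta)\in\Phi$ is a *stationary solution on $\Phi$* if $(\mu,\lambda)$ is a minimizer, $\Gamma(z)=\operatorname{val}(\Gamma)$, and $\nabla\Gamma_\Phi(z)=0$. For fixed $\Phi$, these conditions are closed in $(\Gamma,z)$.

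**Proposition 2.5.** *Every real tensor $\Gamma$ has a stationary solution on some admissible face.*

*Proof.* Take a minimizer $(\mu,\lambda)$, and let $\Phi_1\times\Phi_2$ be the face containing it in its relative interior. Consider the functions $\sum_{i,j}\Gamma_{ijl}\mu_i\lambda_j$ that attain the maximum over $l$ at this point. Zero is a convex combination of their gradients along $\Phi_1\times\Phi_2$, since otherwise some direction would decrease all of them.

Let $\zeta$ be the weights of this combination, and let $\Phi_3$ be the face spanned by its support. The function $\Gamma(\mu,\lambda,\cdot)$ equals $\operatorname{val}(\Gamma)$ throughout $\Phi_3$. Thus $(\mu,\lambda,\zeta)$ is a stationary solution on $\Phi_1\times\Phi_2\times\Phi_3$.

By Proposition 2.3, for a dense set of real tensors, $\Gamma_\Phi$ has no critical point for any inadmissible $\Phi$. The statement holds for these tensors. It extends to all tensors by closedness, compactness, and the finiteness of the set of faces. □

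### 2.4 Degree and height of the value

We use the following facts about sparse resultants [7, Chapter 8], [21]. Let $\mathcal A_0,\dots,\mathcal A_m\subset\mathbb Z^m$ be finite sets. Suppose that $\mathcal A_0$ affinely generates $\mathbb Z^m$ and that $\mathcal A_1,\dots,\mathcal A_m$ have positive mixed volume, so that the family is essential. Let $d_i$ be the mixed volume of the sets other than $\mathcal A_i$.

- The resultant $\operatorname{Res}(f_0,\dots,f_m)$ of polynomials with these supports is an integer polynomial, homogeneous of degree $d_i$ in the coefficients of $f_i$.
- Its coefficients have absolute value at most $\prod_i|\mathcal A_i|^{d_i}$. This is Sombra's bound [21, Theorem 1.1].
- When the supports are full multihomogeneous supports, the $d_i$ are Bézout numbers. The resultant then vanishes exactly when the homogenized polynomials have a common zero in the product of projective spaces.

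For $m=0$ we set $\operatorname{Res}(f_0)=f_0$.

**Proposition 2.6.** *Let $\Gamma$ have integer entries of absolute value at most $2^\tau$, where $\tau\ge1$. Then $\operatorname{val}(\Gamma)$ is a root of a nonzero integer polynomial of degree at most $D$ whose coefficients have $O(D(r+1)(r+\tau))$ bits. Moreover, $\operatorname{val}(\Gamma)$ and the coordinates of some minimizer lie in a common number field of degree at most $D$.*

*Proof.* For an admissible face of type $(\alpha,\beta,\gamma)$, consider $\operatorname{Res}(f_0,\nabla F)$, where $f_0$ and $F$ have this type. Here $d_0=B(\alpha,\beta,\gamma)\le D$. For a derivative in the first block,
$$d_i=[s_1^\alpha s_2^\beta s_3^\gamma]\,(s_1+s_2+s_3)(s_2+s_3)^{\alpha-1}(s_1+s_3)^\beta(s_1+s_2)^\gamma.$$
This equals $B(\alpha,\beta,\gamma)+B(\alpha-1,\beta,\gamma)$, which is at most $2D$ by Proposition 2.4. The other blocks are analogous. Since $m\le3r$, the resultant has total degree at most $\nu=(6r+1)D$.

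It has at most $\prod_i|\mathcal A_i|^{d_i}$ monomials, and $|\mathcal A_i|\le(r+1)^3$. By Sombra's bound, the $\ell_1$-norm of its coefficient vector is at most $(r+1)^{6\nu}$.

The homogenization of $f_0=1$ vanishes only at infinity. So $\operatorname{Res}(1,\nabla F)$ is a nonzero polynomial in $F$, by Proposition 2.3. There are at most $8^{r+1}$ faces. Therefore
$$\Gamma'\mapsto\prod_{\Phi\text{ admissible}}\operatorname{Res}\big(1,\nabla(\Gamma+\Gamma')_\Phi\big)$$
is a nonzero polynomial of degree at most $8^{r+1}\nu$. We fix a tensor $\Gamma'$ with entries in $\{0,\dots,8^{r+1}\nu\}$ at which it does not vanish.

Apply Proposition 2.5 to $\Gamma+\varepsilon_n\Gamma'$, where $\varepsilon_n\downarrow0$. Along a subsequence, the stationary solutions $z_n$ lie on a single admissible face $\Phi$ and converge to a stationary solution $z^*$ of $\Gamma$.

For any integer polynomial $f_0$ of the type of $\Phi$, define
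$$\Pi(\varepsilon,t)=\operatorname{Res}\big(f_0-t,\ \nabla(\Gamma+\varepsilon\Gamma')_\Phi\big)\in\mathbb Z[\varepsilon,t].$$
Its degree in $t$ is at most $d_0$. The coefficient of $t^{d_0}$ is $\pm\operatorname{Res}(1,\nabla(\Gamma+\varepsilon\Gamma')_\Phi)$, which is nonzero at $\varepsilon=1$. Hence $\Pi\ne0$, and we may write $\Pi=\varepsilon^s\Pi_0$ with $\Pi_0(0,t)\not\equiv0$.

The resultant vanishes at $(\varepsilon_n,f_0(z_n))$, and therefore so does $\Pi_0$. Passing to the limit gives
$$\Pi_0(0,f_0(z^*))=0. \tag{6}$$

First take $f_0=\Gamma_\Phi$, so that $f_0(z^*)=\operatorname{val}(\Gamma)$. Each coefficient substituted into the resultant is a polynomial in $(\varepsilon,t)$ of $\ell_1$-norm at most $C=2^{\tau+3}+8^{r+2}\nu+1$. The coefficients of $\Pi$ are thus at most $((r+1)^6C)^\nu$ in absolute value. Since $D\le8^r$, we have $\log C=O(r+\tau)$. This proves the first assertion.

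Next take linear forms for $f_0$. By (6), every integer linear combination of the coordinates of $z^*$ is algebraic of degree at most $D$. One such combination is a primitive element of $\mathbb Q(z^*)$. This field therefore has degree at most $D$, and it contains $\Gamma(z^*)=\operatorname{val}(\Gamma)$. □

## 3 Complexity results

We consider the following decision problem. The length $L$ now includes the threshold.

PROBLEM: TWO-STAGE ROBUST MILP WITH MIXED-INTEGER LINKING (2SR-MIL)

INPUT DATA: Integer data for (1), satisfying the assumptions of Section 1, and an integer $\eta$.

QUESTION: Is $v\le\eta$?

**Proposition 3.1.** *If (1) is feasible, then $v$ and the coordinates of some optimal first-stage solution lie in a common number field of degree at most $D(k,r)$. Moreover, there is an absolute integer constant $C_0$ such that*
$$v>\eta\quad\Longrightarrow\quad v>\eta+2^{-D(k,r)L^{C_0}}.$$

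*Proof.* Write $D=D(k,r)$. Take $\Gamma$ from Proposition 2.2, and let $q$ be a short positive common denominator of its entries. Applying Proposition 2.6 to $q\Gamma$ proves the first assertion.

It also gives a nonzero integer polynomial $p$ of degree at most $D$ with $p(qv)=0$, whose coefficients have $DL^{O(1)}$ bits. The polynomial $p(q(t+\eta))$ has root $v-\eta$, and its coefficients again have $DL^{O(1)}$ bits. By Cauchy's bound, a nonzero root of an integer polynomial with coefficients at most $h$ in absolute value has modulus at least $1/(1+h)$. The implication follows. □

Because of this gap, a sufficiently accurate rational solution certifies the exact inequality $v\le\eta$, even if all optimal solutions are irrational.

**Theorem 1.** *Every YES instance of 2SR-MIL has a rational certificate of length $D(k,r)L^{O(1)}$, verifiable in time polynomial in $L$ and $D(k,r)$. Consequently, for every fixed $\kappa\ge0$, the problem restricted to instances with $D(k,r)\le L^\kappa$ is NP-complete.*

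*Proof.* The verifier computes $k$, $r$, $D=D(k,r)$ and $\varepsilon_0=2^{-DL^{C_0}}$. A certificate consists of rational vectors $x,y^0,\dots,y^M,\lambda$. The verifier checks that $x\in\mathcal X$, that each $y^j\in\mathcal Y(x)$, and that $\lambda\in\Delta_M$. It then solves a linear program over $\Xi$ and accepts if
$$\varphi\Big(x,\sum_j\lambda_jy^j\Big)\le\eta+\varepsilon_0.$$
If it accepts, then $v\le\eta+\varepsilon_0$ by (2). Proposition 3.1 gives $v\le\eta$.

Conversely, suppose that $v\le\eta$, and take $(\mu,\lambda)$ optimal in (3). The points in Proposition 2.1 and the vertices of $\Xi$ are short. So the objective in (3) is Lipschitz with constant $2^{L^{O(1)}}$.

Round $\mu$ and $\lambda$ within their simplices to dyadic vectors $\tilde\mu$ and $\tilde\lambda$. With $DL^{C_0}+L^{O(1)}$ bits per coordinate, the objective increases by at most $\varepsilon_0$. By Proposition 2.1, the points $x(\tilde\mu)$ and $y^j(\tilde\mu)$ are exactly feasible. Together with $\tilde\lambda$, they form an accepted certificate of length $DL^{O(1)}$.

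Finally, binary linear programs are instances with $k=r=0$ and $D=1$. This gives NP-hardness. □

**Corollary 3.1.** *Problem 2SR-MIL is NP-complete under each of the following restrictions, where all implied constants are fixed:*

1. *$k=O(1)$, with $r$ arbitrary;*
2. *$r=O(\log L)$, with $k$ arbitrary;*
3. *$k=O(\log L/\log\log L)$ and $r\le(\log L)^{O(1)}$.*

*Proof.* We have $D=1$ if $a=0$. Otherwise (5) gives $D\le(12r)^k$ and $D\le8^r$, and $r\le L$. Each class also contains the instances with $k=r=0$. □

The first case contains [1, Theorem 1]. The second places no restriction on the linking variables. It applies, for example, whenever the costs of the continuous recourse variables depend on logarithmically many risk factors.

**Remark 3.1.** Proposition 3.1 and Theorem 1 also hold for the $K$-adaptability version of (1), for any $K\ge1$ given in the input. In that version, $y$ in (2) must be a convex combination of $K$ points of $\mathcal Y(x)$. In the proof of Proposition 2.1, take the vertices only from the at most $K$ polytopes containing these points. Points with the same integer part can be merged by convexity, so every $y(\mu,\lambda)$ remains feasible. The verifier also checks that at most $K$ distinct integer parts occur. The rest of the proof is unchanged.

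## 4 Sharpness results

### 4.1 Instances of maximum degree

Every integer tensor $\Gamma$ of format $(a+1)\times(r+1)\times(r+1)$ defines an instance of (1). Take
$$\mathcal X=\Big\{x\in\mathbb R^a_+:\sum_i x_i\le1\Big\},\qquad \Xi=\Big\{\xi\in\mathbb R^r_+:\sum_l\xi_l\le1\Big\},$$
and abbreviate $x_0=1-\sum_{i\ge1}x_i$ and $\xi_0=1-\sum_{l\ge1}\xi_l$. The recourse has binary variables $y_0,\dots,y_r$ and continuous variables $w_{ij}\ge0$, for $0\le i\le a$ and $0\le j\le r$, subject to
$$\sum_jy_j=1,\qquad \sum_iw_{ij}=y_j\ \ (0\le j\le r),\qquad \sum_jw_{ij}=x_i\ \ (1\le i\le a). \tag{7}$$
There is no first-stage cost, and the recourse cost is $\sum_{i,j,l}\Gamma_{ijl}w_{ij}\xi_l$.

The constraints force $w_{ij}=x_iy_j$. By (2), the optimal value is $\operatorname{val}(\Gamma)$. This instance has $\operatorname{rank}T_C=a$ and $\operatorname{rank}Q_C\le r$.

**Theorem 2.** *For all $k,r\ge0$, the largest algebraic degree of $v$ among feasible instances of (1) with $\operatorname{rank}T_C\le k$ and $\operatorname{rank}Q_C\le r$ is exactly $D(k,r)$. For $k,r\ge1$, it is attained by an instance of the form (7).*

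*Proof.* The upper bound follows from Propositions 3.1 and 2.4. If $a=0$, then $D=D(k,r)=1$ and there is nothing more to prove. Suppose that $a\ge1$. It suffices to find a rational tensor whose value has degree $D$, since we can then clear denominators.

*An open set of tensors with interior solutions.* Regard $\mathbb R^a$ as a coordinate subspace of $\mathbb R^r$. Choose rational simplices $\Sigma_1\subset\mathbb R^a$ and $\Sigma_2\subset\mathbb R^r$ that lie in the open unit balls and have the origin in their interiors. Choose a rational simplex $\Sigma_3\subset\mathbb R^r$ containing the closed unit ball. Let $\Gamma^0$ be the tensor that represents
$$s^\top w+u^\top(w-s),\qquad (s,w,u)\in\Sigma_1\times\Sigma_2\times\Sigma_3,$$
in barycentric coordinates. The maximum over $u$ is at least
$$s^\top w+\|w-s\|\ \ge\ \|s\|^2+(1-\|s\|)\,\|w-s\|,$$
and it equals zero at $s=w=0$. So $(0,0)$ is the unique minimizer.

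Any face carrying a stationary solution of $\Gamma^0$ therefore has full first and second factors. Stationarity in $w$ gives $s+u=0$, hence $u=0$, so the third factor is also full.

By closedness and compactness, every $\Gamma$ in some neighborhood of $\Gamma^0$ has stationary solutions only on the full face $\Phi$. By Proposition 2.5, $\operatorname{val}(\Gamma)$ is then a critical value of $\Gamma_\Phi$.

*The generic critical value has degree $D$.* Let $F$ range over the polynomials of type $(a,r,r)$, and put
$$W=\{(F,z):\nabla F(z)=0\}.$$
These equations express the linear coefficients of $F$ as polynomials in $z$ and the other coefficients. Thus $W$ is isomorphic over $\mathbb Q$ to an affine space, and is irreducible.

Let $\mathbb K$ be the field of rational functions over $\mathbb Q$ in the coefficients of $F$. By Proposition 2.3, the projection $(F,z)\mapsto F$ is dominant, and its generic fiber has $D$ points. Hence the function field $\mathbb K(z)$ of $W$ has degree $D$ over $\mathbb K$.

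Put $t=F(z)$. Let $\partial_i$ denote differentiation with respect to the coefficient of the monomial $z_i$ in $F$. This derivation of $\mathbb K$ extends uniquely to $\mathbb K(z)$. Differentiating the minimal polynomial of $t$ shows that $\partial_it\in\mathbb K(t)$. On the other hand,
$$\partial_it=z_i+\nabla F(z)^\top\partial_iz=z_i.$$
Therefore $\mathbb K(t)=\mathbb K(z)$. Clearing denominators in the minimal polynomial of $t$, we obtain $P\in\mathbb Q[F,t]$ that has degree $D$ in $t$, is irreducible over $\mathbb K$, and satisfies $P(F,F(z))=0$ on $W$.

*Specialization.* Hilbert's irreducibility theorem states that an irreducible polynomial in $\mathbb Q(q_1,\dots,q_n)[t]$ remains irreducible, with the same degree, at a Zariski dense set of integer points $q$ [19, Chapter 3]. Apply it to $P$ after the birational substitution
$$F=\Gamma^0_\Phi+(1/q_1,\dots,1/q_n),$$
where $F$ is identified with its $n$ coefficients. By Zariski density, all the $|q_i|$ can be taken arbitrarily large.

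Since $\Gamma\mapsto\Gamma_\Phi$ is a rational linear isomorphism, we obtain a rational $\Gamma$ in the neighborhood above for which $P(\Gamma_\Phi,\cdot)$ is irreducible of degree $D$. Its root $\operatorname{val}(\Gamma)$ has degree $D$. □

For fixed $x$, the cost in (7) is the value of a matrix game with entries in $\mathbb Q(x)$. Thus $v\in\mathbb Q(x)$ for every optimal $x$. The bound on first-stage solutions in Proposition 3.1 is therefore attained as well.

**Remark 4.1.** Deciding whether the minmax value of a three-player game is at most a given number is $\exists\mathbb R$-complete [10]. Formulation (7) embeds that problem in 2SR-MIL, after repeating strategies to equalize their numbers. Hence some restriction on $(k,r)$ is needed for NP membership, unless $\mathrm{NP}=\exists\mathbb R$.

### 4.2 Small instances of large degree

The proof of Theorem 2 does not bound the coefficients of the extremal instance. The following extension of Example 1.1 shows that large degrees also occur with small coefficients.

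**Proposition 4.1.** *For all $k,r\ge1$, there is an instance of encoding length polynomial in $r$, with at most $k$ first-stage variables and at most $r$ uncertain parameters, whose optimal value has degree at least $D(k,r)^{1/5}$.*

*Proof.* Let $n=\lfloor r/a\rfloor\ge1$. For a prime $p$, take one first-stage variable $x\in[1,p]$ with cost $nx$, and let $\xi\in[0,1]^n$. The recourse consists of binary variables $w_0,\dots,w_n$ with $w_0=1$, and continuous variables $u_1,\dots,u_n$ with
$$0\le u_l\le pw_l,\qquad 0\le x-u_l\le p(1-w_l).$$
These constraints force $u_l=xw_l$. The recourse cost is $p$ times
$$w_n+\sum_{l=1}^n\xi_l(w_{l-1}-xw_l). \tag{8}$$

For $\xi_l=x^{l-n-1}$, expression (8) telescopes to $x^{-n}$ for every $w$. For arbitrary $\xi$, it is affine in $w$ and equals $x^{-n}$ at the point $w_l=x^{-l}$ of the unit cube. Its minimum over binary $w$ is thus at most $x^{-n}$. The total worst-case cost is therefore $nx+px^{-n}$, whose minimum over $[1,p]$ is $(n+1)p^{1/(n+1)}$.

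Take $a$ independent copies, using the first $a$ primes $p_1,\dots,p_a$. The optimal value is
$$(n+1)\sum_{i=1}^ap_i^{1/(n+1)}.$$
By Besicovitch's theorem [3], these radicals generate a field of degree $(n+1)^a$. Every complex embedding of this field other than the inclusion strictly decreases the real part of their sum. The sum is therefore a primitive element and has degree $(n+1)^a$.

Since $n+1>r/a$ and $n+1\ge2$, inequality (5) gives
$$D(k,r)\le(12(n+1))^a\le(n+1)^{5a}.\qquad\square$$

## 5 Conclusion

For bounded two-stage robust mixed-integer problems with polyhedral objective uncertainty, NP-completeness extends to continuous linking variables whenever $D(k,r)$ is polynomially bounded in the input length. The same number is the exact worst-case algebraic degree of the optimal value. Instances of size polynomial in $r$ already reach a fixed power of it.

These lower bounds concern algebraic degree. They do not prove that the problem leaves NP as soon as $D(k,r)$ is superpolynomial, since other kinds of certificates might exist. For example, we do not know whether it belongs to NP when $k=O(\log L)$ and $r$ is arbitrary. It would also be interesting to use the gap in Proposition 3.1 as an exact stopping rule for the spatial branching method of [6].

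## References

[1] A. N. Arslan and B. Detienne. Decomposition-based approaches for a class of two-stage robust binary optimization problems. *INFORMS Journal on Computing*, 34(2):857–871, 2022. Statement numbers refer to the preprint.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

[3] A. S. Besicovitch. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society*, 15:3–6, 1940.

[4] C. Buchheim and J. Kurtz. Min–max–min robust combinatorial optimization. *Mathematical Programming*, 163:1–23, 2017.

[5] J. Canny. Generalised characteristic polynomials. *Journal of Symbolic Computation*, 9:241–250, 1990.

[6] B. Detienne, H. Lefebvre, E. Malaguti, and M. Monaci. Adjustable robust optimization with objective uncertainty. *European Journal of Operational Research*, 312(1):373–384, 2024.

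[7] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[8] M. Goerigk, S. Lendl, and L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022.

[9] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4):877–891, 2015.

[10] K. A. Hansen. The real computational complexity of minmax value and equilibrium refinements in multi-player games. *Theory of Computing Systems*, 63:1554–1571, 2019.

[11] K. A. Hansen, T. D. Hansen, P. B. Miltersen, and T. B. Sørensen. Approximability and parameterized complexity of minmax values. arXiv:0806.4344, 2008.

[12] G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23(1):241–255, 2013.

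[13] J. Kurtz. Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630, 2024.

[14] R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory*, 72:411–425, 1997.

[15] J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. *SIAM Journal on Optimization*, 20(1):485–502, 2009.

[16] E. Orzech and M. Rinard. Nash equilibria with derangement degree probabilities. arXiv:2605.27257, 2026.

[17] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] J.-P. Serre. *Topics in Galois Theory*. Jones and Bartlett, 1992.

[20] L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In *Contributions to the Theory of Games*, Annals of Mathematics Studies 24, pages 27–35. Princeton University Press, 1950.

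[21] M. Sombra. The height of the mixed sparse resultant. *American Journal of Mathematics*, 126:1253–1260, 2004. arXiv:math/0211449.

[22] R. Vidunas. Counting derangements and Nash equilibria. arXiv:1401.5400, 2014.

[23] *Linear optimization degrees of varieties*. arXiv:2612.32434, 2026.
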